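\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}

\title{\LARGE \bf Sharp bounds for the sampled multiple Lyapunov program in black-box stability analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The constrained joint spectral radius (CJSR) of an unknown switching linear system can be bounded by solving a multiple quadratic Lyapunov program on $N$ uniformly sampled, noise-free transitions. We determine how far the value of this program can be from its white-box value. Suppose that the state has dimension $n\ge2$, the automaton has $|E|$ edges, and the Lyapunov matrices lie between $I$ and $CI$. If $C\tau\le1$, then $O(|E|(n+\ln\frac1{1-\beta})/\mu(\tau))$ samples bring the ratio of the two values below $\sqrt{1+C\tau}$ with confidence $\beta$, where $\mu(\tau)$ is the measure of a double spherical cap. In the worst case this number is necessary up to an absolute constant, provided that $C\ge2$, $\beta\ge1/2$, and some loop has a label of its own. When the nonzero blocks of a dual solution have rank at least $r<n$, the error is $O(N^{-2/(n-r)})$ in probability, and each of these exponents occurs. We also extend the upper bound on the CJSR to smooth homogeneous nonlinear modes, for which no method improves on its worst-case rate $N^{-2/(n-1)}$.
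\end{abstract}

\section{\textsc{Introduction}}

A physical process driven by digital logic is often easier to simulate than to model. Its stability must then be decided from a finite number of experiments. We study this question for \emph{constrained switching linear systems} (\emph{CSLS}),
\begin{equation}
x_{t+1}=A_{\sigma(t)}x_t,\qquad x_t\in\mathbb{R}^n,
\end{equation}
in which the modes $\sigma(0),\sigma(1),\dots$ label a path in an automaton with nodes $V$ and edges $E$.

Following work on arbitrary switching \cite{ken,berger,rubbens}, Banse, Wang and Jungers \cite{source} impose Lyapunov inequalities on $N$ random transitions only. Their main theorem bounds the white-box value of the resulting program by its sampled value plus an error of order $N^{-1/(n-1)}$.

Later bounds are sharper. The chance-constrained bound of \cite{noisy}, which extends \cite{berger} to CSLS, has order $N^{-2/(n-1)}$. Its sample size is proportional to the number $d=|V|n(n+1)/2$ of Lyapunov coefficients, and to a determinant factor inherited from \cite{ken}. Both factors remain in the recent treatment of unbounded noise in \cite{vuille}, where $|V|=1$. The covering argument of \cite{control} reaches the same exponent up to a logarithm. It uses caps of half the radius, which costs a factor of about $2^{n-1}$ in samples when the caps are small.

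We keep the observations and the program of \cite{source}, and prove the following.
\begin{itemize}
\item A second-order bound on the CJSR holds for all feasible points of the program, with a sample size governed by $n$ instead of $d$ (Theorem~\ref{upper}). The determinant estimate used in \cite{ken,noisy,vuille} can also be replaced by an optimal one (Proposition~\ref{spectral}).
\item For ratios up to $\sqrt2$ and under mild conditions, we find the worst-case sample complexity of the program up to an absolute constant (Theorem~\ref{complexity}). At fixed confidence, it is smaller than the requirement of \cite{noisy} by a factor of order $|V|n$ times an exponential in $n$.
\item The exponent $2/(n-1)$ improves to $2/(n-r)$, where $r$ is the least rank of a nonzero dual block. The new exponent is exact under a nondegeneracy condition, and the convergence is finite if $r=n$ (Theorem~\ref{rank}). As $r$ is not observed, this is a convergence result and not a computable certificate.
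\item The second-order bound extends to odd homogeneous modes with a known bound on their second derivatives. In that class, no method has a better worst-case rate (Theorem~\ref{nonlinear}).
\end{itemize}

The lower bounds in Theorems~\ref{complexity} and~\ref{rank} concern the sampled program. They do not apply to methods that first identify the matrices, such as the indirect method of \cite{vuille}. With exactly linear, noise-free data, identification can even be exact; see \cite{mlr} for a polynomial-time algorithm for mixtures of linear regressions.

\textbf{Outline.} Section~\ref{setting} recalls the model-based notions. Section~\ref{main} contains the results, and Section~\ref{numerical} evaluates the bounds on an example. One longer proof is placed in the Appendix.

\section{\textsc{Problem setting}}
\label{setting}

Throughout, $n\ge2$, $k=n-1$, $\mathbb{S}$ is the unit sphere of $\mathbb{R}^n$, and $\|x\|_P^2=x^TPx$.

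\subsection{Constrained joint spectral radius}

\begin{defn}
An \emph{automaton} $\mathbf{G}(V,E)$ is a finite, strongly connected directed graph whose edges $e=(u,v,\sigma)$ have labels $\sigma\in\{1,\dots,m\}$. A \emph{private loop} is an edge $(u,u,\sigma)$ whose label appears on no other edge.
\end{defn}

Under arbitrary switching, every edge is a private loop. Given $\mathbf{\Sigma}=\{A_1,\dots,A_m\}$, we write $A_e=A_\sigma$, and $u,v$ always denote the origin and the end of the edge under discussion.

\begin{defn}[\cite{dai}]
The \emph{constrained joint spectral radius} is
\[
\rho=\lim_{t\to\infty}\max\|A_{e_t}\cdots A_{e_1}\|^{1/t},
\]
where the maximum is over the paths $(e_1,\dots,e_t)$ of $\mathbf{G}$.
\end{defn}

Asymptotic stability is equivalent to $\rho<1$ \cite{dai}.

\subsection{Multiple Quadratic Lyapunov Functions}

Fix $C\ge1$. Let $\mathcal{X}$ be the set of families $P=(P_u)_{u\in V}$ of symmetric matrices with $I\preceq P_u\preceq CI$, and put
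\[
\kappa(P)=\max_{u\in V}\frac{\lambda_{\max}(P_u)}{\lambda_{\min}(P_u)}\le C .
\]
Let $\Delta=\mathbb{S}\times E$. For $\omega\subseteq\Delta$, consider
\begin{equation}
\begin{aligned}
\mathcal{P}(\omega):\ &\min_{\gamma\ge0,\;P\in\mathcal{X}}\ \gamma\\
&\text{s.t. }\|A_ex\|_{P_v}\le\gamma\|x\|_{P_u}\quad\forall(x,e)\in\omega .
\end{aligned}
\end{equation}
The \emph{white-box value} $\gamma_*$ is the value of $\mathcal{P}(\Delta)$. Multiplying the constraints along a path gives $\rho\le\gamma_*$. The white-box program of \cite{source} only requires $P_u\succ0$, so its value lies between $\rho$ and $\gamma_*$. Our upper bounds on $\gamma_*$ therefore apply to it too.

\begin{exmp}
\label{projector}
Suppose that $\mathbf{G}$ has a private loop. Let $\mathbf{\Sigma}_r$ assign to it an orthogonal projector $\Pi$ of rank $r\ge1$, and assign $0$ to all other labels. Repeating the loop shows that $\rho\ge1$, and $P_u=I$ shows that $\gamma_*\le1$. Hence $\rho=\gamma_*=1$.
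\end{exmp}

\section{\textsc{Main results}}
\label{main}

\subsection{Data-driven formulation}

The sample $\omega_N=\{(x_i,e_i)\}_{i=1}^N$ consists of independent uniform points of $\Delta$. One observes $x_i$, $A_{e_i}x_i$ and the two nodes of $e_i$, but not its label. These data determine $\mathcal{P}(\omega_N)$. Its value is denoted by $\gamma_N$, and $\gamma_N\le\gamma_*$.

\begin{defn}
For $\tau>0$ and $z\in\mathbb{S}$, let $\mu(\tau)$ be the uniform measure of the double cap $\{x\in\mathbb{S}:(z^Tx)^2\ge1/(1+\tau)\}$.
\end{defn}

Thus $\tau$ is the squared tangent of the angular radius. Since $1-(z^Tx)^2$ has the law $\mathrm{Beta}(k/2,1/2)$, there is a constant $c_n$ such that
\[
\mu(\tau)=c_n\!\int_0^{\frac{\tau}{1+\tau}}\!\frac{y^{k/2-1}}{\sqrt{1-y}}\,dy
=c_n\!\int_0^\tau\!\frac{y^{k/2-1}}{(1+y)^{n/2}}\,dy .
\]
Rescaling these two integrals gives, for $0<s\le\tau$,
\begin{equation}
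\label{cap}
\Big(\frac s\tau\Big)^{k/2}\le\frac{\mu(s)}{\mu(\tau)}\le\Big(\frac{s(1+\tau)}{\tau(1+s)}\Big)^{k/2}.
\end{equation}
By symmetry between two coordinates, $\mu(1)\le1/2$. We also use the binomial tail
\begin{equation}
\label{binom}
B_N(q)=\sum_{i=0}^{n-1}\binom Ni q^i(1-q)^{N-i}\le2^{n-1}e^{-Nq/2}.
\end{equation}
The inequality is Markov's inequality for $2^{-X}$, with $X$ binomial.

\subsection{Deterministic estimates}

As in the sensitivity approach of \cite{rubbens,source,sens}, we start from finitely many constraints that explain the white-box value. We need them with their multipliers, which standard convex duality provides.

\begin{prop}
\label{dual}
There are at most $d+1$ points $(z_j,e_j)\in\Delta$ and weights $w_j>0$ with sum $1$ such that, for all $P\in\mathcal{X}$,
\begin{equation}
\label{dualineq}
\gamma_*^2\sum_jw_j\|z_j\|_{P_{u_j}}^2\le\sum_jw_j\|A_{e_j}z_j\|_{P_{v_j}}^2 .
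\end{equation}
\end{prop}
\begin{proof}
Each $(x,e)\in\Delta$ defines a linear form $P\mapsto\|A_ex\|^2_{P_v}-\gamma_*^2\|x\|^2_{P_u}$ on a space of dimension $d$. These forms make up a compact set. At every $P\in\mathcal{X}$ their maximum is nonnegative, since otherwise $\gamma_*$ could be lowered. By the minimax theorem, some element of their convex hull is nonnegative on all of $\mathcal{X}$. Carath\'eodory's theorem expresses it with at most $d+1$ forms.
\end{proof}

These points depend on the system but not on the sample. The argument of \cite{source} compares each of them with one nearby sample, which creates a first-order error. We use an average of samples, for which that error cancels. Convex hulls of samples also appear in \cite{control}, where they must contain a whole ball. Here they only have to be large in the directions $z_j$.

For $(z,e)\in\Delta$, define
\begin{equation}
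\label{gauge}
s=\min\Big\{\sum_{i:e_i=e}|c_i|\ :\ \sum_{i:e_i=e}c_ix_i=z\Big\}
\end{equation}
and $T(z,e)=s^2-1\in[0,\infty]$. When $s$ is finite, fix a minimizer. For $c_i\ne0$, put $\pi_i=|c_i|/s$ and $\tilde x_i=\operatorname{sign}(c_i)x_i$. The point $y=z/s$ then satisfies
\begin{equation}
\label{mean}
y=\sum_i\pi_i\tilde x_i,\qquad\sum_i\pi_i\|\tilde x_i-y\|^2=1-s^{-2}.
\end{equation}

\begin{prop}
\label{hull}
If $(\gamma,P)$ is feasible for $\mathcal{P}(\omega_N)$ and $T(z,e)<\infty$, then
\[
\|A_ez\|^2_{P_v}\le\gamma^2\big(\|z\|^2_{P_u}+\lambda_{\max}(P_u)\,T(z,e)\big).
\]
\end{prop}
\begin{proof}
Convexity and feasibility give $\|A_ey\|_{P_v}^2\le\gamma^2\sum_i\pi_i\|\tilde x_i\|^2_{P_u}$. By \eqref{mean},
\begin{equation}
\label{variance}
\begin{aligned}
\sum_i\pi_i\|\tilde x_i\|^2_{P_u}&=\|y\|^2_{P_u}+\sum_i\pi_i\|\tilde x_i-y\|^2_{P_u}\\
&\le\|y\|^2_{P_u}+\lambda_{\max}(P_u)(1-s^{-2}).
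\end{aligned}
\end{equation}
Multiply by $s^2$.
\end{proof}

\subsection{Probabilistic upper bound on the CJSR}

We use the scenario theorem of Campi and Garatti \cite{campi} in the following form. A linear function is maximized over a compact convex subset of $\mathbb{R}^n$ under $N$ i.i.d.\ closed convex constraints. The feasible set always has nonempty interior, and the optimizer of least norm is selected. Then, with probability at least $1-B_N(q)$, the set of constraints violated by the optimizer has measure at most $q$.

The next estimate is of a known type; see \cite{hlo} for related bounds in terms of Tukey depth.

\begin{prop}
\label{tail}
Fix $(z,e)\in\Delta$ and $\tau>0$. With probability at least $1-B_N(\mu(\tau)/|E|)$, we have $T(z,e)\le\tau$, and every point of $\operatorname{conv}\{\tilde x_i\}$ has norm at least $(1+\tau)^{-1/2}$.
\end{prop}
\begin{proof}
Maximize $z^Ta$ subject to $\|a\|\le2\sqrt{1+\tau}$ and to $|a^Tx_i|\le1$ whenever $e_i=e$. Let $a$ be the optimizer of least norm. If $\|a\|^2>1+\tau$, its violation probability is $\mu(\|a\|^2-1)/|E|>\mu(\tau)/|E|$. So $\|a\|^2\le1+\tau$ with the stated probability.

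In that case the norm constraint is inactive, and $a$ solves the linear program dual to \eqref{gauge}. Hence $s=z^Ta\le\sqrt{1+\tau}$. Complementary slackness gives $a^T\tilde x_i=1$ for all $i$, which proves the second claim.
\end{proof}

\begin{thm}
\label{upper}
For any CSLS and any $\tau>0$, the following holds with probability at least $1-(d+1)B_N(\mu(\tau)/|E|)$. Every feasible point $(\gamma,P)$ of $\mathcal{P}(\omega_N)$ satisfies
\begin{equation}
\label{mainbound}
\rho\le\gamma_*\le\gamma\sqrt{1+\kappa(P)\,\tau}.
\end{equation}
\end{thm}
\begin{proof}
By Proposition~\ref{tail} and a union bound, all the points of Proposition~\ref{dual} satisfy $T(z_j,e_j)\le\tau$ with the stated probability. Proposition~\ref{hull} then gives
\[
\|A_{e_j}z_j\|^2_{P_{v_j}}\le\gamma^2(1+\kappa(P)\tau)\|z_j\|^2_{P_{u_j}}
\]
for every feasible $(\gamma,P)$. Substitute this in \eqref{dualineq}.
\end{proof}

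\begin{rem}
By \eqref{binom}, confidence $\beta$ is reached when
\[
\mu(\tau)\ge\frac{2|E|}N\Big(k\ln2+\ln\frac{d+1}{1-\beta}\Big),
\]
so one can take $\tau=O(N^{-2/(n-1)})$. Any upper bound on $|E|$ may be used. We need neither the estimate of $\max_e\|A_e\|$ used in \cite{source} nor the nondegeneracy assumptions of \cite{berger,noisy}. The right-hand side of \eqref{mainbound} may also be minimized over the feasible points after seeing the data.
\end{rem}

Like the main theorem of \cite{source}, Theorem~\ref{upper} bounds $\gamma_*$ and not the contraction rate of the computed $P$. The results of \cite{ken,noisy,vuille} do bound that rate. They convert a violation level $\nu$ into the factor $t$ defined by
\begin{equation}
\label{old}
\mu(t^2-1)=\nu\sqrt{\det(P_u)/\lambda_{\min}(P_u)^n}.
\end{equation}
This can be better than \eqref{mainbound}, for instance when few eigenvalues of $P_u$ are large. We now replace \eqref{old} by the optimal conversion. If $\lambda_1\le\dots\le\lambda_n$ are the eigenvalues of $P_u$, and $g_1,\dots,g_n$ are independent standard Gaussian variables, put
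\[
\Psi(P_u,t)=\PP\Big[(t^2-1)\lambda_1g_1^2>\sum_{j\ge2}\lambda_jg_j^2\Big].
\]
This function increases strictly from $0$ to $1$ on $t>1$.

\begin{prop}
\label{spectral}
Let $\gamma>0$, $t>1$ and $P_u,P_v\succ0$. If the set $\{x\in\mathbb{S}:\|Ax\|_{P_v}>\gamma\|x\|_{P_u}\}$ has measure at most $\Psi(P_u,t)$, then $\|Ax\|_{P_v}\le t\gamma\|x\|_{P_u}$ for all $x$. For every $P_u=P_v$, some matrix $A$ of spectral radius $t\gamma$ meets the hypothesis with equality.
\end{prop}
\begin{proof}
Suppose that $\|Ax\|_{P_v}=t'\gamma\|x\|_{P_u}$ for some $x\in\mathbb{S}$ and $t'>t$. Let $q_1\ge\dots\ge q_n$ be the eigenvalues of $Q=\gamma^{-2}A^TP_vA-P_u$. Evaluating at $x$ gives $q_1\ge(t'^2-1)\lambda_1$, and $Q\succeq-P_u$ gives $q_j\ge-\lambda_j$. The measure of the set is therefore
\[
\PP\Big[\sum_jq_jg_j^2>0\Big]\ge\Psi(P_u,t')>\Psi(P_u,t),
\]
a contradiction. For equality, take $A=t\gamma zz^T$, where $z$ is a unit eigenvector of $P_u$ for $\lambda_1$.
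\end{proof}

Wherever \eqref{old} is used, one may thus solve $\Psi(P_u,t)=\nu$ instead, at the same confidence. The new factor is finite for every $\nu\in(0,1)$. By the equality case, it is never larger than that of any other valid conversion depending on $(P_u,\nu)$.

\subsection{Optimal number of samples}

Fix $\mathbf{G}$, $n$ and $C$. Let $N^*(\tau,\beta)$ be the least $N$ such that, for every $\mathbf{\Sigma}$,
\begin{equation}
\label{goal}
\PP\big[\gamma_*\le\gamma_N\sqrt{1+C\tau}\,\big]\ge\beta .
\end{equation}
The next theorem shows that $d$ can be removed altogether, and that the factor $n$ cannot.

\begin{thm}
\label{complexity}
Let $0<C\tau\le1$ and $\beta\in(0,1)$.

(i) For every automaton,
\[
N^*(\tau,\beta)\le\Big\lceil\frac{6|E|}{\mu(\tau)}\Big(n+5+\ln\frac1{1-\beta}\Big)\Big\rceil .
\]

(ii) There is an absolute constant $c>0$ such that, if $C\ge2$, $\beta\ge1/2$ and $\mathbf{G}$ has a private loop, then
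\[
N^*(\tau,\beta)\ge\frac{c\,|E|}{\mu(\tau)}\Big(n+\ln\frac1{1-\beta}\Big).
\]
Both parts also hold with $\rho$ in place of $\gamma_*$ in \eqref{goal}.
\end{thm}
\begin{proof}
Part (ii) is proved in the Appendix. For (i), put $\gamma=\gamma_N$, let $P$ be optimal for $\mathcal{P}(\omega_N)$, and assume
\[
a:=\frac{N\mu(\tau)}{6|E|}\ge n+5+\ln\frac1{1-\beta}\ge7 .
\]
Note that $\tau\le1$.

We first truncate $T$. Let $M=\max_e\|A_e\|$. Fix an edge attaining $M$, and a top right singular vector $z$ of its matrix. Except with probability $e^{-6a}$, some sample on this edge has $(z^Tx_i)^2\ge1/(1+\tau)$. Its constraint gives $M^2\le\gamma^2C(1+\tau)\le2\gamma^2/\tau$, and so $\|A_ex\|^2_{P_v}\le2C\gamma^2/\tau$ on all of $\Delta$. Put $T_j=\min\{T(z_j,e_j),2/\tau\}$. Together with Proposition~\ref{hull}, we obtain
\[
\|A_{e_j}z_j\|^2_{P_{v_j}}\le\gamma^2\big(\|z_j\|^2_{P_{u_j}}+CT_j\big).
\]
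Since $\|z_j\|_{P_{u_j}}\ge1$, inequality \eqref{dualineq} yields
\begin{equation}
\label{average}
\gamma_*^2\le\gamma^2\Big(1+C\sum_jw_jT_j\Big).
\end{equation}

Next we bound the tail of $T_j$. Let $\tau_0=(1-1/n)\tau$, so that $\mu(\tau_0)\ge e^{-1/2}\mu(\tau)$ by \eqref{cap}. For $s\in[\tau_0,2/\tau]$, put $s'=\min\{s,1\}$. Then $(s'/\tau_0)^2\ge s/(2\tau_0)$, and \eqref{cap} gives
\[
\mu(s)\ge\Big(\frac{s'}{2\tau_0}\Big)^{1/2}\mu(\tau_0)\ge\frac13\Big(\frac s{\tau_0}\Big)^{1/4}\mu(\tau),
\]
because $2^{-3/4}e^{-1/2}>1/3$. By Proposition~\ref{tail} and \eqref{binom},
\[
\PP[T_j>s]\le2^{n-1}\exp\big(-a(s/\tau_0)^{1/4}\big).
\]
Integrating, and using $y^3\le e^{3(y-1)}$ and $a\ge7$, we get
\[
\mathbb{E}(T_j-\tau_0)_+\le2^{n-1}\tau_0\!\int_1^\infty\!4y^3e^{-ay}dy\le2^{n-1}\tau_0e^{-a}.
\]

The weights $w_j$ are deterministic. Markov's inequality for $\sum_jw_j(T_j-\tau_0)_+$, at level $\tau/n$, therefore gives
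\[
\PP\Big[\sum_jw_jT_j>\tau\Big]\le(n-1)2^{n-1}e^{-a}.
\]
In view of \eqref{average}, the total probability of failure is at most $n2^{n-1}e^{-a}\le e^{n-a}\le1-\beta$.
\end{proof}

\begin{rem}
In \cite{noisy}, the level $\nu$ has order $|E|d/N$ at fixed confidence, and the square root in \eqref{old} can equal $C^{k/2}$. Guaranteeing the factor $\sqrt{1+C\tau}$ through \eqref{old} for all $P\in\mathcal{X}$ thus takes order $|E|\,d\,C^{k/2}/\mu(C\tau)$ samples. The first integral formula for $\mu$ shows that, for $C\tau\le1$,
\[
\frac{C^{k/2}\mu(\tau)}{\mu(C\tau)}\ge\frac1{\sqrt2}\Big(\frac{1+C\tau}{1+\tau}\Big)^{k/2}.
\]
Theorem~\ref{complexity} saves this factor, which is exponential in $n$ for fixed $C>1$ and $\tau$. It also saves a factor of order $d/n$, that is, of order $|V|n$.
\end{rem}

\subsection{Faster rates from the rank of a dual solution}

Take any finite family of points and weights satisfying \eqref{dualineq}. We call the matrices $Z_e=\sum_{j:e_j=e}w_jz_jz_j^T$, for $e\in E$, a \emph{dual solution}. In terms of them, \eqref{dualineq} reads
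\begin{equation}
\label{dualZ}
\gamma_*^2\sum_e\tr(P_uZ_e)\le\sum_e\tr(A_e^TP_vA_eZ_e).
\end{equation}

\begin{thm}
\label{rank}
In each statement below, $N\ge1$ and $\tau\in(0,1]$ are arbitrary, and $K>0$ is a constant that depends on the system and on $C$, but not on $N$ or $\tau$.

(i) Suppose that all nonzero blocks of some dual solution have rank at least $r$. Then
\[
\PP\big[\gamma_*\le\gamma_N\sqrt{1+C\tau}\,\big]\ge1-Ke^{-N\tau^{(n-r)/2}/K}.
\]
If $r=n$, then $\PP[\gamma_N=\gamma_*]\ge1-Ke^{-N/K}$.

(ii) Suppose that deleting the constraints of some edge $e$ strictly lowers the white-box value. Suppose also that, for some $P$ optimal for $\mathcal{P}(\Delta)$, the kernel of $S_e=\gamma_*^2P_u-A_e^TP_vA_e$ has dimension $r<n$. Then
\[
\PP[\gamma_*-\gamma_N\ge\tau/K]\ge1-KN\tau^{(n-r)/2}.
\]
\end{thm}
\begin{proof}
(i) Fix $e$ with $Z_e\ne0$, and let $\mathcal{L}$ be the range of $Z_e$, of dimension $r_e\ge r$. Almost every $x\in\mathbb{S}$ is a positive multiple of a unique vector $a+\sqrt\tau\,b$, where $a\in\mathcal{L}$, $\|a\|=1$ and $b\in\mathcal{L}^\perp$. For uniform $x$, the vector $a$ is uniform, and $\sqrt\tau\,b$ is independent of $a$ with density proportional to $(1+\|\cdot\|^2)^{-n/2}$. So on $D=\{(a,b):\|a\|=1,\ \|b\|<1\}$, the density of $(a,b)$ is at least a constant times $\tau^{(n-r_e)/2}$.

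Consider the map $F(a,b)=(aa^T,ba^T)$, with values in $\operatorname{Sym}(\mathcal{L})\times\operatorname{Hom}(\mathcal{L},\mathcal{L}^\perp)$. We claim that $(Z_e,0)$ is interior to the convex cone generated by $F(D)$. If not, there is a nonzero pair $(S,W)$ in this space with $\tr(SZ_e)\le0$ and
\[
a^TSa+b^TWa\ge0\quad\text{on }D .
\]
Taking $b=0$ gives $S\succeq0$. As $Z_e$ is positive definite on $\mathcal{L}$, this forces $S=0$. Changing the sign of $b$ then gives $W=0$, a contradiction.

It follows that finitely many vectors $F(a_l,b_l)$ span the space and represent $(Z_e,0)$ with strictly positive coefficients. This remains true when each $(a_l,b_l)$ moves in a small neighbourhood $U_l\subseteq D$, which does not depend on $\tau$. Except with probability $Ke^{-N\tau^{(n-r)/2}/K}$, every $U_l$ contains a sample of the edge $e$. Denote these samples again by $(a_l,b_l)$, and their coefficients by $c_l>0$. Then
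\[
\sum_lc_l(a_l+\sqrt\tau\,b_l)(a_l+\sqrt\tau\,b_l)^T=Z_e+R_e,
\]
where $R_e=\tau\sum_lc_lb_lb_l^T\succeq0$ and $\tr R_e\le\tau\sum_lc_l=\tau\tr Z_e$. Hence every feasible point of $\mathcal{P}(\omega_N)$ satisfies
\begin{align*}
\tr(A_e^TP_vA_eZ_e)&\le\gamma^2\tr\big(P_u(Z_e+R_e)\big)\\
&\le\gamma^2(1+C\tau)\tr(P_uZ_e).
\end{align*}
Take a union bound over $e$, sum, and apply \eqref{dualZ}. If $r=n$, every $R_e$ vanishes, which gives $\gamma_*\le\gamma_N$.

(ii) A uniform point of $\mathbb{S}$ is within distance $\sqrt\tau$ of $\ker S_e$ with probability $O(\tau^{(n-r)/2})$. So, with the stated probability, all samples satisfy $x_i^TS_ex_i\ge\lambda\tau$, where $\lambda$ is the least positive eigenvalue of $S_e$.

Let $(\gamma',P')$ be optimal for the white-box program without $e$, so that $\gamma'<\gamma_*$. Put $\tilde P=(1-\theta)P+\theta P'\in\mathcal{X}$, and consider the slack $\gamma_*^2\|x_i\|^2_{\tilde P_{u_i}}-\|A_{e_i}x_i\|^2_{\tilde P_{v_i}}$. It is at least $\theta(\gamma_*^2-\gamma'^2)$ if $e_i\ne e$, and at least $(1-\theta)\lambda\tau-\theta C\|A_e\|^2$ if $e_i=e$. Choose $\theta$ to be a small constant times $\tau$. All slacks are then at least $c'\tau$ for a constant $c'>0$. Therefore $\gamma_N^2\le\gamma_*^2-c'\tau/C$, which proves the claim.
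\end{proof}

\begin{rem}
When both parts apply with the same $r$, the gap $\gamma_*-\gamma_N$ has exact order $N^{-2/(n-r)}$ in probability. This is the case for $\mathbf{\Sigma}_r$ in Example~\ref{projector}, with $Z_e=\Pi/r$ and $S_e=I-\Pi$. So every exponent with $1\le r<n$ occurs.

More generally, suppose that $\gamma_*>0$, that the dual solution is unique, and that it is strictly complementary, meaning that $\ker S_e$ is the range of $Z_e$ for all $e$ and some optimal $P$. Deleting an edge with $Z_e\ne0$ must lower the value, since otherwise Proposition~\ref{dual} would give a second dual solution. Both parts then apply with $r$ the least rank of a nonzero block, provided that $r<n$.
\end{rem}

\subsection{Homogeneous nonlinear modes}

Let $\mathcal{F}_H$ be the class of maps $f:\mathbb{R}^n\to\mathbb{R}^n$ that satisfy $f(tx)=tf(x)$ for all real $t$, are twice continuously differentiable away from $0$, and obey
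\[
\|D^2f(x)[h,h]\|\le H\|h\|^2\quad\text{for }x\in\mathbb{S},\ h\in\mathbb{R}^n .
\]
Replace $A_ex$ by $f_e(x)$ in $\mathcal{P}(\omega)$. Define $\rho$ as the upper limit of $\max\|f_{e_t}\circ\dots\circ f_{e_1}(x)\|^{1/t}$, over paths and $x\in\mathbb{S}$. Again $\rho\le\gamma_*$. Unknown homogeneous systems were treated through Lipschitz constants in \cite{lavaei}.

\begin{thm}
\label{nonlinear}
(i) Let all modes belong to $\mathcal{F}_H$ and let $\tau>0$. With the probability stated in Theorem~\ref{upper},
\[
\rho\le\gamma_*\le\gamma_N\sqrt{1+C\tau}+\tfrac12\sqrt C\,H\tau .
\]

(ii) Suppose that $\mathbf{G}$ has a private loop. Let $U$ be any measurable function of the observations such that $\PP[\rho\le U]\ge\beta$ for all systems with modes in $\mathcal{F}_H$. Then, for the linear system $\mathbf{\Sigma}_1$ and every $\tau\in(0,1]$,
\[
\PP[U\ge\gamma_*+H\tau/17]\ge\beta-N\mu(\tau)/|E| .
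\]
\end{thm}
\begin{proof}
(i) The proof of Proposition~\ref{dual} only uses continuity of the modes. Let $(z,e)$ be one of its points, and assume the event of Proposition~\ref{tail}. The size of $D^2f_e(x)$ scales as $1/\|x\|$, so it is at most $H\sqrt{1+\tau}$ on $\operatorname{conv}\{\tilde x_i\}$. Expand $f_e$ at $y=z/s$. By \eqref{mean} the linear terms cancel, and
\[
\Big\|f_e(z)-s\sum_i\pi_if_e(\tilde x_i)\Big\|\le\frac{H\sqrt{1+\tau}}2\Big(s-\frac1s\Big)\le\frac{H\tau}2 .
\]
For $P$ optimal in $\mathcal{P}(\omega_N)$, feasibility and \eqref{variance} now give
\[
\|f_e(z)\|_{P_v}\le\big(\gamma_N\sqrt{1+C\tau}+\tfrac12\sqrt C\,H\tau\big)\|z\|_{P_u}.
\]
Conclude with a union bound and \eqref{dualineq}.

(ii) We use the classical two-point method. The loop of $\mathbf{\Sigma}_1$ carries $zz^T$ for some $z\in\mathbb{S}$. Write $\xi=x/(z^Tx)-z$ and replace this mode by
\[
f(x)=(z^Tx)\big(1+\varphi(\xi)\big)z,\quad\varphi(\xi)=\frac{H\tau}{17}\Big(1-\frac{\|\xi\|^2}\tau\Big)_+^3,
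\]
with $f=0$ on $z^\perp$. Direct differentiation gives $\|D^2\varphi\|\le6H/17$ and
\[
D^2f(x)[h,h]=\frac{D^2\varphi(\xi)[h',h']}{z^Tx}\,z,\quad h'=h-(z^Th)(z+\xi).
\]
For $x\in\mathbb{S}$ with $\|\xi\|\le1$, we have $\|h'\|^2\le2\|h\|^2$ and $|z^Tx|\ge1/\sqrt2$. As $12\sqrt2<17$, the map $f$ belongs to $\mathcal{F}_H$.

Since $f(z)=(1+H\tau/17)z$, the modified system has $\rho\ge1+H\tau/17$. For that system, $U$ is at least this large with probability at least $\beta$. The two systems give the same observations unless a sample on the loop has $\|\xi\|^2<\tau$. This has probability at most $N\mu(\tau)/|E|$.
\end{proof}

For fixed $H>0$ and $\beta\in(0,1)$, part (ii) shows that every valid upper bound exceeds $\gamma_*$ by order $N^{-2/(n-1)}$ on $\mathbf{\Sigma}_1$, with probability bounded away from zero. Part (i) attains this order, because $\gamma_N\le\gamma_*$.

\section{\textsc{Numerical illustration}}
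\label{numerical}

We evaluate the formulas for the dimensions of the example in \cite{source}; no simulation is involved. Here $n=2$, $|V|=m=4$ and $d=12$. In all three bounds we use $|E|\le m|V|=16$, $N=20000$ and $\beta=0.95$. We write $\kappa=\kappa(P)$ and assume that every node is the origin of some sample.

In the plane, $\mu(\tau)=\frac2\pi\arctan\sqrt\tau$ and $B_N(q)\le(1+y)e^{-y}$ with $y=(N-1)q$. The choice $y=7.8$ gives $13B_N(q)<0.05$ and $\tau<9.7\cdot10^{-5}$. For \cite{noisy}, we use the scenario violation level for $12$ variables, which is about $18.2/N$. The relative excess of each upper bound over $\gamma_N$ is as follows.

\begin{center}
\begin{tabular}{ll}
\hline
Bound & Relative excess\\
\hline
Main theorem of \cite{source} & at least $1.37\cdot10^{-2}\sqrt\kappa$\\
Formula \eqref{old}, from \cite{noisy} & at least $2.6\cdot10^{-4}\,\kappa$\\
Theorem~\ref{upper} & at most $4.9\cdot10^{-5}\,\kappa$\\
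\hline
\end{tabular}
\end{center}

The last excess is also at most $\sqrt{\kappa\tau}<10^{-2}\sqrt\kappa$. It is thus the smallest of the three for every $\kappa$.

\section{\textsc{Conclusion}}

Averaging samples around the points of a dual solution gives a second-order bound on the CJSR whose sample size is governed by the state dimension. Under the hypotheses of Theorem~\ref{complexity}, no other worst-case analysis of the sampled program can save more than a constant factor. For individual systems, the rank of the dual solution can give a faster rate.

Two questions are left open. One is the optimal sample size for ratios above $\sqrt2$. The other is whether the faster rates of Theorem~\ref{rank} can be certified from data without identifying the modes.

\appendix
\subsection{Proof of Theorem~\ref{complexity}(ii)}

We use the following case of Gordon's comparison theorem \cite{gordon}, in the form given in \cite{toh}. Let $J$ be a nonempty finite set and $\eta\in\mathbb{R}^J$. Let $Y$ and $Y_i$, $i\in J$, be standard Gaussian vectors of $\mathbb{R}^k$, and let $\zeta$ be standard Gaussian in $\mathbb{R}^J$, all independent. With $\pi$ ranging over the probability vectors on $J$,
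\begin{equation}
\label{gordon}
\begin{aligned}
&\PP\Big[\min_\pi\Big(\Big\|\sum_i\pi_iY_i\Big\|+\pi^T\eta\Big)<0\Big]\\
&\quad\le2\,\PP\Big[\min_\pi\big(\|\pi\|\|Y\|+\pi^T(\zeta+\eta)\big)\le0\Big].
\end{aligned}
\end{equation}
By the Cauchy--Schwarz inequality, the last event implies $\|Y\|\le\|(\zeta+\eta)_-\|$. Applying this comparison to random linear inequalities follows Stojnic's treatment of the perceptron \cite{stojnic}.

\begin{proof}
Take $\mathbf{\Sigma}_1$, with $zz^T$ on the loop, so that $\rho=\gamma_*=1$. Put $L=N\mu(\tau)/|E|$, and call \emph{failure} the event $\gamma_N\sqrt{1+C\tau}<1$. Only the samples on the loop constrain the program, and $i$ ranges over them. Almost surely, each $x_i$ is a multiple of $z+\xi_i$ with $\xi_i\perp z$. The variable $\|\xi_i\|^2$ has distribution function $\mu$. The direction of $\xi_i$ is uniform and independent of its length.

\emph{Step 1: a family of Lyapunov matrices.} For $b\perp z$, use at every node the matrix
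\[
P=CI-(C-1)\frac{(z-b)(z-b)^T}{1+\|b\|^2},
\]
whose eigenvalues are $1$ and $C$. The loop maps $z+\xi$ to $z$. Put $h=(1-1/C)b$. Expanding, and using $(b^T\xi)^2\le\|b\|^2\|\xi\|^2$, gives
\begin{equation}
\label{tilt}
\frac{\|z+\xi\|_P^2}{\|z\|_P^2}\ge1+C\,\frac{\|\xi\|^2+2h^T\xi}{1+C\|b\|^2}.
\end{equation}
Failure occurs if, for some $b$, the last fraction exceeds $\tau$ at every $\xi_i$.

Take $b=0$. Since $\mu(\tau)\le1/2$, failure has probability at least $(1-\mu(\tau)/|E|)^N\ge e^{-2L}$. So \eqref{goal} requires
\begin{equation}
\label{loglower}
L\ge\tfrac12\ln\tfrac1{1-\beta}\ge\tfrac12\ln2 .
\end{equation}
It remains to find absolute constants $k_0,c_0>0$ such that failure has probability greater than $1/2$ whenever $k\ge k_0$ and $L\le c_0k$. Together with \eqref{loglower}, which also covers $k<k_0$, this proves the theorem.

\emph{Step 2: reduction to linear inequalities.} Let $k\ge9$ and $\tau_1=(1+9/k)\tau$. As $C\ge2$, we have $\tau_1\le2\tau\le1$. Take $h=\sqrt{\tau_1/k}\,g$ with $g\perp z$ and $\|g\|\le1$. Then $\|b\|\le2\|h\|$, so $C\|b\|^2\le8/k$. By \eqref{tilt}, failure occurs if $\|\xi_i\|^2+2h^T\xi_i\ge\tau_1$ for all $i$.

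Write $\xi_i=\sqrt{\tau_1}\,e^{\alpha_i/k}\,Y_i/\|Y_i\|$, where the $Y_i$ are independent standard Gaussian vectors of $z^\perp$, independent of the $\alpha_i$. The condition becomes
\begin{equation}
\label{perceptron}
\sqrt k\,\frac{g^TY_i}{\|Y_i\|}+\nu_i\ge0,\qquad\nu_i=k\sinh(\alpha_i/k).
\end{equation}
It holds automatically outside $J=\{i:\alpha_i\le\sqrt k\}$.

Let $L_1=N\mu(\tau_1)/|E|$. By \eqref{cap}, $L_1\le e^{9/2}L$ and
\begin{equation}
\label{count}
\mathbb{E}\,\#\{i:\alpha_i\le\alpha\}\le
\begin{cases}L_1e^{\alpha},&\alpha\ge0,\\ L_1e^{\alpha/2},&\alpha\le0.\end{cases}
\end{equation}
For the second case we used $y(1+\tau_1)/(1+y\tau_1)\le2y/(1+y)\le\sqrt y$, with $y=e^{2\alpha/k}\le1$.

By \eqref{count} and Gaussian concentration, all $i\in J$ satisfy $\frac12\le\|Y_i\|/\sqrt k\le2$, except with probability $2L_1e^{\sqrt k-c_1k}$, where $c_1>0$ is absolute. On this event, \eqref{perceptron} follows from
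\begin{equation}
\label{linear}
g^TY_i+\eta_i\ge0\quad(i\in J),\qquad\eta_i=\min\{\nu_i/2,\,2\nu_i\}.
\end{equation}

\emph{Step 3: solvability.} If $J$ is empty, take $g=0$. Otherwise, by the minimax theorem, \eqref{linear} has no solution in the unit ball exactly when the first event in \eqref{gordon} occurs. Apply \eqref{gordon} conditionally on the edges and the $\alpha_i$, and then use Markov's inequality. The probability that there is no solution is at most
\begin{equation}
\label{last}
2\,\PP\big[\|Y\|^2<k/4\big]+\frac8k\,\mathbb{E}\|(\zeta+\eta)_-\|^2 .
\end{equation}

If $\alpha_i\ge0$, then $\eta_i\ge\alpha_i/2$, and the conditional mean of $(\zeta_i+\eta_i)_-^2$ is at most $e^{-\alpha_i^2/8}$. If $\alpha_i<0$, then $|\eta_i|\le2|\alpha_i|e^{|\alpha_i|/9}$, and this mean is at most $1+4\alpha_i^2e^{2|\alpha_i|/9}$. Group the indices according to $j\le|\alpha_i|<j+1$. By \eqref{count}, $\mathbb{E}\|(\zeta+\eta)_-\|^2$ is at most
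\[
L_1\sum_{j\ge0}\Big(e^{j+1-j^2/8}+e^{-j/2}\big(1+4(j+1)^2e^{2(j+1)/9}\big)\Big).
\]
The series converges to an absolute constant.

For $c_0$ small and $k_0$ large, \eqref{last} and the exceptional probability of Step~2 therefore add up to less than $1/2$. Outside these events, \eqref{linear} has a solution and failure occurs.
\end{proof}

\begin{thebibliography}{99}
\bibitem{source} A.~Banse, Z.~Wang and R.~M.~Jungers, ``Black-box stability analysis of hybrid systems with sample-based multiple Lyapunov functions,'' arXiv:2205.00699, 2022.
\bibitem{ken} J.~Kenanian, A.~Balkan, R.~M.~Jungers and P.~Tabuada, ``Data driven stability analysis of black-box switched linear systems,'' \emph{Automatica}, vol.~109, 2019.
\bibitem{berger} G.~O.~Berger, R.~M.~Jungers and Z.~Wang, ``Chance-constrained quasi-convex optimization with application to data-driven switched systems control,'' arXiv:2101.01415, 2021.
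\bibitem{rubbens} A.~Rubbens, Z.~Wang and R.~M.~Jungers, ``Data-driven stability analysis of switched linear systems with Sum of Squares guarantees,'' arXiv:2105.00112, 2021.
\bibitem{noisy} A.~Banse, Z.~Wang and R.~M.~Jungers, ``Learning stability guarantees for constrained switching linear systems from noisy observations,'' arXiv:2302.05249, 2023.
\bibitem{vuille} A.~Vuille, G.~O.~Berger and R.~M.~Jungers, ``Direct vs.\ indirect data-driven control: Case-study of switched systems stability,'' arXiv:2608.20207, 2026.
\bibitem{control} Z.~Wang, G.~O.~Berger and R.~M.~Jungers, ``Data-driven control of switched linear systems with probabilistic stability guarantees,'' arXiv:2103.10823, 2021.
\bibitem{mlr} ``Learning mixtures of linear regressions in polynomial time,'' arXiv:2612.50967.
\bibitem{dai} X.~Dai, ``A Gel'fand-type spectral radius formula and stability of linear constrained switching systems,'' \emph{Linear Algebra Appl.}, vol.~436, 2012.
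\bibitem{sens} Z.~Wang and R.~M.~Jungers, ``Probabilistic guarantees on the objective value for the scenario approach via sensitivity analysis,'' arXiv:2204.08733, 2022.
\bibitem{campi} M.~C.~Campi and S.~Garatti, ``The exact feasibility of randomized solutions of uncertain convex programs,'' \emph{SIAM J. Optim.}, vol.~19, 2008.
\bibitem{hlo} S.~Hayakawa, T.~Lyons and H.~Oberhauser, ``Estimating the probability that a given vector is in the convex hull of a random sample,'' arXiv:2101.04250, 2021.
\bibitem{lavaei} A.~Lavaei, P.~Mohajerin Esfahani and M.~Zamani, ``Data-driven stability verification of homogeneous nonlinear systems with unknown dynamics,'' in \emph{Proc. 61st IEEE Conf. Decision and Control}, 2022.
\bibitem{gordon} Y.~Gordon, ``Some inequalities for Gaussian processes and applications,'' \emph{Israel J. Math.}, vol.~50, 1985.
\bibitem{toh} C.~Thrampoulidis, S.~Oymak and B.~Hassibi, ``Regularized linear regression: A precise analysis of the estimation error,'' in \emph{Proc. Conf. Learning Theory}, 2015.
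\bibitem{stojnic} M.~Stojnic, ``Another look at the Gardner problem,'' arXiv preprint, 2013.
\end{thebibliography}

\end{document}
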